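\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\cplus}{\textsc{Cplus}\xspace}
\newcommand{\scplus}{\textsc{Scplus}\xspace}
\newcommand{\pomdp}{\mathcal{P}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\uni}{\mathcal{U}}
\newcommand{\bad}{\mathsf{Bad}}
\newcommand{\safe}{\mathsf{Safe}}
\newcommand{\post}{\mathsf{Post}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Synthesizing POMDP Policies from Arbitrary Oracles: Relative Completeness without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relative Completeness without Regularity}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Planners for Partially Observable Markov Decision Processes (POMDPs) choose good actions but do not certify their behaviour. The \cplus framework of Chakraborty et al.\ learns a verified finite-state controller from such a planner, and is guaranteed to succeed if the planner's policy is both winning and regular. We remove the regularity assumption. \cplus itself can run forever on an optimal non-regular policy. It becomes complete for every winning policy once short counterexamples are processed first and rejected hypotheses undergo a simple repair. It even suffices that the policy is good for the discounted objective, with an explicit discount factor that depends only on the model and the margin $\eps$. A sampling variant runs in time polynomial in $1/\eps$ on each fixed POMDP. We then give a learner that does not see the POMDP at all. It is relatively complete for conjunctions of coB\"uchi thresholds, and for safety under adversarially perturbed probabilities. Lower bounds show that the discount factor and the size of this last learner's controllers are essentially optimal, and that no further $\omega$-regular objective can be covered.
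\end{abstract}

\section{Introduction}

Partially Observable Markov Decision Processes (POMDPs) describe an agent that steers a random system without seeing its state. A basic synthesis task for them is \emph{threshold safety}: find a controller that avoids a set of bad states forever with probability greater than $\alpha$. Threshold problems for POMDPs are undecidable~\cite{MHC}, and large instances are usually handled by sampling-based planners, whose decisions come without a certificate.

Chakraborty, Majumdar, Mathew, Mukherjee and Raskin~\cite{CMMMR} obtain certificates by learning. Their framework \cplus runs Angluin's $L^*$ algorithm~\cite{Angluin} with the planner as an \emph{action oracle}, and submits each hypothesis, a finite-state controller (FSC), to a model checker. Their main result~\cite[Theorem~2]{CMMMR} is \emph{relative completeness}: if the oracle's policy is regular, and its discounted value exceeds $\alpha+\eps$ for a suitable discount factor, then \cplus returns a correct FSC.

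Regularity is a strong assumption, since it says that the planner already is an FSC. A planner that tracks beliefs or breaks ties by sampling has no reason to be one. Moreover, the suitable discount factor in~\cite{CMMMR} is not quantified, and the argument for its existence chooses it after the policy is fixed.

In this work, we prove relative completeness for \emph{arbitrary} oracles. The algorithm has to change: we give a five-state POMDP and an optimal oracle on which every hypothesis of \cplus has safety probability $0$. The change is a repair that we call \emph{sealing}. A sealed controller follows a hypothesis for a while, and then keeps safe forever all states that the hypothesis would have kept safe during a fixed look-ahead. Our results are as follows.

\begin{itemize}
\item \cplus with sealing, and with short counterexamples processed first, terminates for every winning oracle. It also terminates whenever the oracle's discounted value exceeds $\alpha+\eps$ for a discount factor $\lambda\ge1-\eps/K$, where $K$ is an explicit constant of the POMDP (Theorem~\ref{thm:main}). Such an oracle may itself have safety probability~$0$.
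\item A variant compares histories by estimated values instead of actions. The number of states of the oracle, which governs the cost of $L^*$, is replaced by a packing number that is finite for every policy. On a fixed POMDP with at most $w$ states per observation, the output has $\tilde O(\eps^{-w})$ nodes (Theorem~\ref{thm:poly}).
\item From action queries alone, one can compute a single sequence of FSCs that is asymptotically as good as the oracle in \emph{every} POMDP (Theorem~\ref{thm:universal}). This yields relative completeness for conjunctions of coB\"uchi thresholds, and for safety in uncertain POMDPs. It includes unbounded reachability, which~\cite{CMMMR} leaves as future work.
\item The constant $K$ must be doubly exponential, the controllers of Theorem~\ref{thm:universal} must have non-elementary size, and relative completeness fails for every $\omega$-regular objective that is not coB\"uchi (Section~\ref{sec:lower}).
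\end{itemize}

\subsubsection*{Related Works.}
Besides~\cite{CMMMR}, the closest result is due to Chatterjee, Saona and Ziliotto~\cite{CSZ}. They show that finite-memory policies are $\eps$-optimal for a long-run average objective in a POMDP, and safety is a special case. For a single safety constraint, bare termination can therefore be had by ignoring the oracle and enumerating all FSCs. Theorems~\ref{thm:main} and~\ref{thm:poly} say that the learner's own hypotheses suffice, and bound the effort in terms of the oracle. Theorem~\ref{thm:universal} concerns one deterministic FSC that works in infinitely many models at once. To our knowledge, even the existence of such a controller is new.

Several methods extract FSCs from given policies: from policy trees and value vectors~\cite{GPH}, from explored belief MDPs~\cite{Bork}, and from neural networks~\cite{Hudak}. Robust FSCs for uncertain POMDPs are optimized in~\cite{Cubuktepe}. None of these works guarantees success on an undiscounted threshold from an arbitrary winning policy. The recent bounds on the loss due to finite memory in~\cite{KES} are for discounted rewards. Under safety, a small error that recurs forever can destroy the whole value, so such bounds do not transfer directly.

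Our proofs use several known ideas. The safe part of a sealed controller comes from the subset construction for games with imperfect information~\cite{CDHR}. Witnesses made of a finite prefix and a surely safe continuation occur for probabilistic monitors~\cite{CSV} and for positive winning in POMDPs~\cite{CDH}. Look-ahead windows of exponential length, and the doubly exponential convergence times they give, go back to Condon and Lipton~\cite{CL}. Covering numbers~\cite{HLR} and simulated value vectors~\cite{Bai} are established tools in discounted planning.

Proofs that are not given in the main text appear in the Appendix.

\section{Preliminaries}

\begin{definition}[POMDP]
A POMDP is a tuple $\pomdp=(S,A,P,s_0,Z,O)$ with finite sets of states $S$, actions $A$ and observations $Z$, an initial state $s_0$, an observation map $O:S\to Z$, and a distribution $P(s,a,\cdot)$ on $S$ for each state $s$ and action $a$. Its \emph{graph} consists of $O$ and the supports of these distributions.
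\end{definition}

We write $X_t$ for the state at time $t\ge0$, and fix a set $\bad\subseteq S$, which need not be observable. An action that is not enabled is modelled as a move to a bad sink.

\begin{definition}[Policy and FSC]
A \emph{policy} is a map $\pi:Z^+\to A$. At time $t$ it plays $\pi(O(X_0)\cdots O(X_t))$. An \emph{FSC} is a deterministic Mealy machine with inputs $Z$ and outputs $A$, whose states are called \emph{nodes}. A policy is \emph{regular} if an FSC computes it.
\end{definition}

Policies are deterministic, as in~\cite{CMMMR}, so past actions can be omitted from histories. We write $\PP^\pi$ and $\EE^\pi$ for the induced probability and expectation.

Let $w$ be the largest number of states with the same observation. Let $p\in(0,\frac12]$ be a lower bound on the nonzero transition probabilities. Let $L$ be the number of nonempty sets of states whose members share an observation, so that $L\le\min(|Z|2^w,2^{|S|})$. For $\eps\in(0,1)$, put
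\[
\gamma=1-p^L,\qquad K=Lp^{-L},\qquad T(\eps)=L\big\lceil p^{-L}\ln(2/\eps)\big\rceil .
\]
These constants satisfy
\begin{equation}\label{eq:constants}
\sum_{m\ge0}\gamma^{\lfloor m/L\rfloor}=K,\qquad\text{and}\qquad \gamma^{\lfloor m/L\rfloor}\le\eps/2\quad\text{for all } m\ge T(\eps).
\end{equation}

\section{The Threshold-safety Problem}\label{sec:problem}

Let $\theta\in\mathbb N\cup\{\infty\}$ be the first time at which the state is in $\bad$. Define $\safe(\pi)=\PP^\pi(\theta=\infty)$ and $\safe_m(\pi)=\PP^\pi(\theta>m)$. These quantities do not change if bad states are made absorbing. We assume that they are, except in Lemma~\ref{lem:seal} and when we turn to objectives beyond safety.

\begin{problem}[Threshold-safety problem]\label{prob:safety}
Given $\pomdp$, $\bad$ and $\alpha\in[0,1)$, find an FSC $\mathcal F$ with $\safe(\mathcal F)>\alpha$, if there is one.
\end{problem}

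We call a policy $\pi$ \emph{winning} if $\safe(\pi)>\alpha$. Planners optimize a discounted surrogate instead. For $\lambda\in(0,1)$, let
\begin{equation}\label{eq:discount}
V_\lambda(\pi)=1-\EE^\pi[\lambda^\theta]=(1-\lambda)\sum_{m\ge0}\lambda^m\,\safe_m(\pi).
\end{equation}
This is the quantity written $1+\EE^\pi_{\pomdp^r}(\mathsf{Rew}^\lambda)$ in~\cite{CMMMR}. It is non-increasing in $\lambda$ and tends to $\safe(\pi)$ as $\lambda\to1$.

Our first theorem turns any policy that survives for a long time into an FSC that survives forever, with an exponentially small loss.

\begin{theorem}\label{thm:seal}
For every policy $\pi$ there are FSCs $\pi[0],\pi[1],\dots$ such that, for all $m\ge0$,
\[
\max_{t\le m}\ \safe(\pi[t])\ \ge\ \safe_m(\pi)-\gamma^{\lfloor m/L\rfloor}.
\]
If $\pi$ is an FSC with $N$ nodes, then $\pi[t]$ has at most $N(t+1+|S|)+1$ nodes and is computable in time polynomial in $N$, $t$ and the size of $\pomdp$.
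\end{theorem}

To prove it, we measure how far a state is from failure. For $x\in Z^*$ and $s\in S$, the \emph{distance} $d_\pi(x,s)\in\mathbb N\cup\{\infty\}$ is the length of a shortest path of positive probability from $s$ to $\bad$ under the policy $y\mapsto\pi(xy)$. Here $x$ lists the observations made before $s$ is entered. Along a path, put
\[
D_t=d_\pi\big(O(X_0)\cdots O(X_{t-1}),\,X_t\big).
\]
A \emph{stopping time} $\tau$ is a time such that the first $t+1$ observations determine whether $\tau=t$. The next lemma is proved in Appendix~\ref{app:problem}.

\begin{lemma}[Sealing]\label{lem:seal}
Let $\pi$ be a policy and $\tau$ a bounded stopping time. There is an FSC $\pi[\tau]$ that acts as $\pi$ at all times before $\tau$, such that each of its paths, from any starting state, satisfies
\[
D_\tau>L\quad\Longrightarrow\quad X_t\notin\bad\ \text{ for all }t\ge\tau .
\]
It is computable from the graph of $\pomdp$, $\bad$, $\tau$ and finitely many values of $\pi$. If $\pi$ is an FSC and $\tau$ is a constant $t$, the size and time bounds of Theorem~\ref{thm:seal} hold.
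\end{lemma}

\begin{proof}[of Theorem~\ref{thm:seal}]
Let $v=\max_{t\le m}\safe(\pi[t])$ and fix $t\le m$. As bad states are absorbing, $D_t>L$ implies $\theta>t$. Lemma~\ref{lem:seal} thus gives $\PP^\pi(D_t>L)\le v$, and so
\[
\PP^\pi(\theta>t,\ D_t\le L)\ \ge\ \safe_t(\pi)-v .
\]
After any path $X_0\cdots X_t$ in this event, $\pi$ reaches $\bad$ within $L$ more steps with probability at least $p^L$. Hence $\safe_{t+L}(\pi)\le\safe_t(\pi)-p^L(\safe_t(\pi)-v)$, that is,
\[
\safe_{t+L}(\pi)-v\ \le\ \gamma\,\big(\safe_t(\pi)-v\big).
\]
Apply this for $t=0,L,\dots,(\lfloor m/L\rfloor-1)L$, and use that $\safe_t(\pi)$ is non-increasing in $t$. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:seal} implies that FSCs suffice for Problem~\ref{prob:safety}, which is~\cite[Theorem~1]{CMMMR}. We do not use the proof given there. Its Lemma~2 asserts that almost every safe run reaches a belief from which safety can be ensured almost surely, and this can fail. Take one action and one observation for all non-bad states. Let $s_0$ move to a safe sink or to a state $r$, and let $r$ stay put or move to $\bad$, each with probability $\frac12$. Half of the runs are safe, but along them every belief after time $0$ gives positive mass to $r$. Sealing avoids the difficulty by giving up part of the belief.
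\end{remark}

\section{The Framework \scplus}\label{sec:framework}

We now describe \emph{sealed} \cplus, or \scplus. As in~\cite{CMMMR}, the oracle's answers are cached, and impossible histories receive the answer ``don't care''. When a policy is executed, we read that answer as one fixed action. The oracle thus defines a policy $\sigma$, on which we make no structural assumption.

\paragraph*{Hypothesis Construction.}
We keep the observation table of \cplus. Its columns are nonempty observation sequences, initially the letters of $Z$. The row of $x\in Z^*$ lists the oracle's answers on $xe$, for all nonempty prefixes $e$ of columns. The table has a prefix-closed set of \emph{representatives} with pairwise distinct rows, initially just the empty word. To \emph{close} it, we repeatedly add a word $xz$, with $x$ a representative and $z\in Z$, whose row is new. The nodes of the hypothesis $\hyp$ are the representatives. On reading $z$ in node $x$, it outputs the answer on $xz$ and moves to the representative with the row of $xz$.

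\paragraph*{Counterexample Processing.}
The algorithm works in phases $m=0,1,2,\dots$ and keeps its table between phases. Phase $m$ inspects the paths of $\pomdp$ under $\hyp$ that have length at most $m$ and end at their first bad state. Suppose that $\hyp$ and $\sigma$ choose different actions at some step of such a path. We then add a column by the method of Rivest and Schapire~\cite{RS}, close the table, and inspect the new hypothesis. This is repeated until no such path remains.

\begin{lemma}\label{lem:phase}
For every oracle, counterexample processing in phase $m$ terminates, and the resulting hypothesis satisfies $\safe_m(\hyp)\ge\safe_m(\sigma)$. Each counterexample adds at least one representative.
\end{lemma}

\paragraph*{Model-checking Queries.}
Phase $m$ ends by submitting $\hyp$ and its sealings $\hyp[0],\dots,\hyp[m]$ to the model checker. If one of them has safety probability greater than $\alpha$, it is returned. Otherwise the next phase begins.

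\medskip
The two steps complement each other. Early failures that the oracle would have avoided are corrected by learning, and late failures are removed by sealing.

\begin{theorem}\label{thm:main}
Fix $\pomdp$, $\bad$ and $\alpha\in[0,1)$, and let the action oracle follow an arbitrary policy $\sigma$.
\begin{itemize}
\item \emph{(Correctness)} Any FSC $\mathcal F$ returned by {\upshape\scplus} satisfies $\safe(\mathcal F)>\alpha$.
\item \emph{(Relative completeness)} {\upshape\scplus} returns an FSC whenever
\[
V_\lambda(\sigma)>\alpha+(1-\lambda)K\qquad\text{for some }\lambda\in(0,1).
\]
In particular, it does so if $\safe(\sigma)>\alpha$, and it does so if $V_\lambda(\sigma)>\alpha+\eps$ for some $\lambda\ge1-\eps/K$.
\item \emph{(Rate)} If $V_\lambda(\sigma)>\alpha+\eps$ for some $\lambda\ge1-\eps/(2K)$, then {\upshape\scplus} returns in phase $T(\eps)$ at the latest.
\end{itemize}
\end{theorem}

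\begin{proof}
Correctness is ensured by the model checker. Every phase terminates by Lemma~\ref{lem:phase}. If phase $j$ returns nothing, then Lemma~\ref{lem:phase} and Theorem~\ref{thm:seal}, applied to its final hypothesis $\hyp$, give
\[
\safe_j(\sigma)\le\safe_j(\hyp)\le\alpha+\gamma^{\lfloor j/L\rfloor}.
\]
Suppose that phases $0,\dots,m$ return nothing. In~\eqref{eq:discount}, use this bound for $j\le m$, and use $\safe_j(\sigma)\le\safe_m(\sigma)$ for $j>m$. With~\eqref{eq:constants} we obtain
\[
V_\lambda(\sigma)\le\alpha+(1-\lambda)K+\gamma^{\lfloor m/L\rfloor}\qquad\text{for all }\lambda\in(0,1).
\]
Letting $m\to\infty$ proves relative completeness, and taking $m=T(\eps)$ proves the rate. If $\safe(\sigma)>\alpha$, then the completeness condition holds for $\lambda$ near $1$, because $V_\lambda(\sigma)\ge\safe(\sigma)$. \qed
\end{proof}

The guarantee of $L^*$ for regular oracles is retained. If a Mealy machine with $N$ states produces the oracle's answers, there are at most $N$ distinct rows, so at most $N-1$ counterexamples are processed in total.

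\begin{remark}
For a fixed $\lambda$, a large value $V_\lambda(\sigma)$ does not make $\sigma$ winning, since $\sigma$ may wait safely for a long time and then enter $\bad$. Theorem~\ref{thm:main} covers such oracles too. The planner thus only has to be good at the objective it optimizes. If some policy has safety probability above $\alpha+2\eps$, then \scplus succeeds with every oracle that is $\eps$-optimal for $V_\lambda$, where $\lambda\ge1-\eps/K$.
\end{remark}

\subsubsection*{Illustrative example.}
We show that Theorem~\ref{thm:main} is false for \cplus. Take a deterministic POMDP with actions $a,b$, an observable bad sink, and four states $(e,c)\in\{0,1\}^2$ that share an observation $z$. The initial state is $(1,0)$. Action $a$ flips $c$. Action $b$ leads to $(1-e,0)$ if $c=e$, and to $\bad$ otherwise. So the block of $a$'s before the $n$-th $b$ must have the parity of $n$. Let $\alpha=\frac12$, and let the oracle play
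\[
u=a\,b\,a^2\,b\,a^3\,b\cdots .
\]
This policy is surely safe, and hence optimal for every discount factor.

Consider any closed table, and let $k\ge1$ be maximal such that $z^k$ is a prefix of a column. Sequences containing the bad observation get ``don't care''. The row of $z^i$ therefore amounts to the factor of length $k$ at position $i$ of $u$. The hypothesis plays $u[0,i)\,u[i,j)^\omega$, where $j$ is the first position whose factor $f$ has occurred before, and $i$ is that earlier position.

The factor $f$ contains at most one $b$, because each word $ba^nb$ occurs at most once in $u$. If $f=a^k$, then $u[i,j)=a^kb$. If $f=a^rba^s$, then $f$ occurs around the $n$-th $b$ exactly when $n\ge\max(r,s-1,1)$, and $u[i,j)=a^rba^{n+1-r}$ for the least such $n$. In both cases the period contains exactly one $b$. The hypothesis thus plays two consecutive blocks of equal length, and its safety probability is $0$. Whichever counterexamples it receives, \cplus never returns a controller.

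Here $L=16$. In phase $16$ of \scplus, Lemma~\ref{lem:phase} gives $\safe_{16}(\hyp)=1$. Then $D_0>L$ for $\hyp$, so $\hyp[0]$ is surely safe and the algorithm returns.

\subsubsection*{Learning from Values.}
For a non-regular oracle the table can be very large, since it separates histories on which the oracle acts differently but equally well. We can avoid this by comparing values.

Fix $\delta\in(0,1)$. For $h=xz\in Z^+$ and $s\in O^{-1}(z)$, let $u_h(s)$ be the value $V_{1-\delta}$ of the policy $y\mapsto\sigma(xy)$ started in $s$. Let $M(\delta)$ be the largest size of a subset of $Z^+$ in which any two sequences $h,h'$ with the same last letter satisfy $\|u_h-u_{h'}\|_\infty>\delta$. Dividing $[0,1]^w$ into cubes shows that
\[
M(\delta)\le|Z|\,\lceil1/\delta\rceil^{w}\qquad\text{for every }\sigma .
\]
If $\sigma$ is an FSC with $N$ nodes, then also $M(\delta)\le|Z|N$.

The variant takes $\eps,\beta\in(0,1)$ as inputs and runs phases $m=1,2,4,\dots$ Phase $m$ sets $\delta=\eps/(12m)$ and starts afresh with the set of representatives $R=\{O(s_0)\}$. For each sequence $h$ that it meets, it computes one estimate $\hat u_h$ by simulating $\sigma$. The $i$-th estimate is made accurate to within $\delta$ in all coordinates, except with probability $\beta/(4mi^2)$.

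For each $h\in R$ and $z\in Z$, the algorithm looks for some $h'\in R$ that ends in $z$ and has $\|\hat u_{hz}-\hat u_{h'}\|_\infty\le3\delta$. If there is one, it sets $\rep(hz)=h'$. Otherwise it adds $hz$ to $R$ and sets $\rep(hz)=hz$. The hypothesis $\hyp$ has the nodes $R$ and an initial node, which leads to $O(s_0)$. On reading $z$ in node $h$ it moves to $\rep(hz)$, and on moving to a node $h'$ it plays $\sigma(h')$. The model-checking queries are as before, so any output is correct.

\begin{theorem}\label{thm:poly}
Let $\sigma$ be any policy with $V_\lambda(\sigma)>\alpha+\eps$ for some $\lambda\ge1-\eps/(24\,T(\eps))$. This holds, for instance, if $\safe(\sigma)>\alpha+\eps$. With probability at least $1-\beta$, both of the following hold.
\begin{enumerate}
\item The variant returns a correct FSC in a phase $m<2\,T(\eps)$.
\item With $M=M(\eps/(12m))$, each phase $m$ builds FSCs with at most $(M+1)(m+1+|S|)+1$ nodes. Its running time and its number of action queries are polynomial in $M$, $m$, $1/\eps$, $\log(1/\beta)$ and the size of $\pomdp$.
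\end{enumerate}
For fixed $\pomdp$ and $\beta$, the total time is then polynomial in $1/\eps$ and the output has $O(\eps^{-w}\log^{w+1}(2/\eps))$ nodes, uniformly in $\sigma$.
\end{theorem}

\subsubsection*{Beyond Safety Objectives.}
We now drop the learner's access to the POMDP, and allow the probabilities to vary. Bad states need no longer be absorbing. A \emph{perturbation} $\nu$ of $\pomdp$ \emph{with floor} $q>0$ chooses the next-state distribution as an arbitrary function of the whole path so far and the current action. After state $s$ and action $a$, this distribution must have the same support as $P(s,a,\cdot)$, and its nonzero entries must be at least $q$. We write $\PP^\pi_\nu$ for the resulting law. The POMDP itself is a perturbation with floor $p$.

\begin{theorem}\label{thm:universal}
There is an algorithm that, given $Z$, $A$, an integer $n\ge2$ and action queries to an arbitrary policy $\sigma$, outputs an FSC $\uni_n$ with the following property. For every POMDP over $Z$ and $A$ with at most $n$ states, every set $\bad$, every perturbation $\nu$ with floor $1/n$, and every $j\le n$,
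\[
\PP^{\uni_n}_\nu(\forall t\ge j:\ X_t\notin\bad)\ \ge\ \PP^{\sigma}_\nu(\forall t\ge j:\ X_t\notin\bad)-\frac1n .
\]
The size of $\uni_n$ is bounded by a tower of exponentials of height $O(n)$ with $n+|A|+|Z|$ on top.
\end{theorem}

Theorem~\ref{thm:seal} is not enough here, since its good sealing time depends on the probabilities, and a perturbation can concentrate the risk at a given time. We choose the time from the observations instead. We seal when every path that ends close to $\bad$ has already been within some distance $\ell$ of $\bad$ a number of times that is large compared with $n^\ell$. Such paths are unlikely under all perturbations. A counting argument over $n+1$ scales of distance shows that this moment always comes. The details are in Appendix~\ref{app:framework}.

A \emph{coB\"uchi objective} is a set of paths recognized by a deterministic coB\"uchi automaton. Safety, unbounded reachability and reach-avoid objectives are examples.

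\begin{corollary}\label{cor:beyond}
If $\sigma$ satisfies a specification of one of the following kinds, then so do all but finitely many $\uni_n$.
\begin{enumerate}
\item A finite conjunction of constraints ``in the POMDP $\pomdp_i$, the coB\"uchi objective $\Phi_i$ has probability greater than $\alpha_i$''.
\item A constraint $\inf_{\nu\in\mathcal N}\PP_\nu(\forall t:X_t\notin\bad)>\alpha$, where $\mathcal N$ is any set of perturbations of a POMDP with a common positive floor.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first kind, take the product of $\pomdp_i$ with the automaton for $\Phi_i$. The objective becomes the increasing union over $j$ of the events $\{\forall t\ge j:X_t\notin\bad_i\}$. Under $\sigma$, one of these events has probability greater than $\alpha_i$. Apply Theorem~\ref{thm:universal} with that $j$, for all large $n$. For the second kind, apply it with $j=0$. \qed
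\end{proof}

Submitting $\uni_2,\uni_3,\dots$ to a verifier that only answers yes or no is therefore relatively complete for these specifications. The second kind includes interval POMDPs with positive lower bounds, whether the probabilities are chosen once or at every step.

\section{Lower Bounds}\label{sec:lower}

We show that three features of our results are unavoidable. The proofs are in Appendix~\ref{app:lower}.

\paragraph*{The Discount Factor.}
For $p=\frac12$ and constant $\eps$, Theorem~\ref{thm:main} asks for $\log\frac1{1-\lambda}=O(2^{|S|})$. No algorithm can do with a smaller order. The example is an instance of the slow convergence found by Condon and Lipton~\cite{CL}.

\begin{proposition}\label{prop:discount}
For each $n\ge4$ there is a POMDP with $n+2$ states and $p=\frac12$ in which every policy has safety probability $0$, while some policy $\sigma$ has $V_\lambda(\sigma)\ge\frac78$ whenever $1-\lambda\ge2^{4-2^{n-1}}$.
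\end{proposition}

\paragraph*{The Size of Model-independent Controllers.}
The height of the tower in Theorem~\ref{thm:universal} is optimal up to a constant factor.

\begin{proposition}\label{prop:tower}
For infinitely many $n$ there is a policy $\sigma$, over one observation and at most $n$ actions, such that the size of every FSC with the property of $\uni_n$ in Theorem~\ref{thm:universal} is at least a tower of twos of height $\Omega(n)$.
\end{proposition}

\paragraph*{The Class of Objectives.}
Together with Corollary~\ref{cor:beyond}, the next proposition identifies exactly the $\omega$-regular objectives for which the regularity assumption can be removed. It adapts a standard probabilistic B\"uchi automaton~\cite{BGB}.

\begin{proposition}\label{prop:buchi}
Let $\Phi\subseteq Z^\omega$ be $\omega$-regular and not recognized by a deterministic coB\"uchi automaton. There is a POMDP in which the observation sequence lies in $\Phi$ with probability at least $\frac34$ under some policy, and with probability $0$ under every FSC.
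\end{proposition}

\section{Conclusion and Future Work}

Learning a verified controller from a planner does not require the planner to be finite-state. With sealing, every winning oracle leads to a correct FSC, and so does every oracle that is good for an explicit discounted objective. For winning oracles, the same holds without access to the model, for conjunctions of coB\"uchi thresholds and for robust safety. Our procedures need not terminate when the oracle is not good enough, and in particular they do not report that an instance has no solution.

Several questions remain. We have not implemented the algorithms, and it would be useful to know how early sealing succeeds on the benchmarks of~\cite{CMMMR}. We do not claim that the exponent $w$ in Theorem~\ref{thm:poly} is optimal. Finally, Proposition~\ref{prop:tower} uses probabilities that vary with time, so Theorem~\ref{thm:universal} may have an elementary bound when the probabilities are unknown but fixed.

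\begin{thebibliography}{99}

\bibitem{Angluin} Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. \textbf{75}(2), 87--106 (1987)

\bibitem{Bai} Bai, H., Hsu, D., Lee, W.S., Ngo, V.A.: Monte Carlo value iteration for continuous-state POMDPs. In: WAFR (2010)

\bibitem{BGB} Baier, C., Gr\"o\ss er, M., Bertrand, N.: Probabilistic $\omega$-automata. J. ACM \textbf{59}(1) (2012)

\bibitem{Bork} Bork, A., Chakraborty, D., Grover, K., K\v{r}et\'{\i}nsk\'y, J., Mohr, S.: Learning explainable and better performing representations of POMDP strategies. In: TACAS, pp. 299--319 (2024)

\bibitem{BV} Brody, J., Verbin, E.: The coin problem and pseudorandomness for branching programs. In: FOCS (2010)

\bibitem{CSV} Chadha, R., Sistla, A.P., Viswanathan, M.: On the expressiveness and complexity of randomization in finite state monitors. J. ACM \textbf{56}(5) (2009)

\bibitem{CMMMR} Chakraborty, D., Majumdar, A., Mathew, P., Mukherjee, S., Raskin, J.-F.: Synthesizing POMDP policies: Sampling meets model-checking via learning. arXiv:2605.14440 (2026)

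\bibitem{CDH} Chatterjee, K., Doyen, L., Henzinger, T.A.: Qualitative analysis of partially-observable Markov decision processes. In: MFCS (2010)

\bibitem{CDHR} Chatterjee, K., Doyen, L., Henzinger, T.A., Raskin, J.-F.: Algorithms for omega-regular games with imperfect information. Log. Methods Comput. Sci. \textbf{3} (2007)

\bibitem{CSZ} Chatterjee, K., Saona, R., Ziliotto, B.: Finite-memory strategies in POMDPs with long-run average objectives. Math. Oper. Res. \textbf{47}(1) (2022). arXiv:1904.13360

\bibitem{CL} Condon, A., Lipton, R.J.: On the complexity of space bounded interactive proofs. In: FOCS (1989)

\bibitem{Cubuktepe} Cubuktepe, M., Jansen, N., Junges, S., Marandi, A., Suilen, M., Topcu, U.: Robust finite-state controllers for uncertain POMDPs. In: AAAI (2021)

\bibitem{GPH} Grze\'s, M., Poupart, P., Hoey, J.: Controller compilation and compression for resource constrained applications. In: Algorithmic Decision Theory, LNAI 8176 (2013)

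\bibitem{HLR} Hsu, D., Lee, W.S., Rong, N.: What makes some POMDP problems easy to approximate? In: NIPS (2007)

\bibitem{Hudak} Hud\'ak, D., Galesloot, M.F.L., Tappler, M., Kure\v{c}ka, M., Jansen, N., \v{C}e\v{s}ka, M.: Finite-state controllers for (hidden-model) POMDPs using deep reinforcement learning. In: AAMAS (2026). arXiv:2602.08734

\bibitem{KES} Kutay, E., Eryilmaz, A., Shroff, N.: Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414 (2026)

\bibitem{Landweber} Landweber, L.H.: Decision problems for $\omega$-automata. Math. Systems Theory \textbf{3}, 376--384 (1969)

\bibitem{MHC} Madani, O., Hanks, S., Condon, A.: On the undecidability of probabilistic planning and infinite-horizon partially observable Markov decision problems. In: AAAI (1999)

\bibitem{RS} Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Inf. Comput. \textbf{103}(2), 299--347 (1993)

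\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:problem}}\label{app:problem}

\begin{proof}[of Lemma~\ref{lem:seal}]
For $C\subseteq S$, let $\post(C,a,z)$ be the set of states with observation $z$ that are $a$-successors of states in $C$. For $k\ge0$, put
\[
C^k(x,z)=\{s\in O^{-1}(z): d_\pi(x,s)>k\}.
\]
These sets contain no bad state. One step under $\pi$ decreases the distance by at most one, so
\begin{equation}\label{eq:post}
\post\big(C^{k+1}(x,z),\pi(xz),z'\big)\subseteq C^k(xz,z').
\end{equation}

Let $G_0$ be any family of nonempty sets of non-bad states, each with a common observation, that contains every nonempty $C^k(x,z)$. Let $G_{j+1}$ consist of those $C\in G_j$ for which there is an action $a$ such that each nonempty $\post(C,a,z')$ is contained in a member of $G_j$. By~\eqref{eq:post} and induction on $j$, every nonempty $C^k(x,z)$ with $k\ge j$ belongs to $G_j$. The sequence $(G_j)$ is decreasing, it is constant as soon as two consecutive terms agree, and $|G_0|\le L$. Hence $G_{L+1}=G_L$. For each $C\in G_L$, fix an action $a(C)$ witnessing $C\in G_{L+1}$.

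The controller $\pi[\tau]$ follows $\pi$ before time $\tau$. Let $xz$ be the observation sequence at time $\tau$. The controller then selects $C=C^L(x,z)$, which lies in $G_L$ if it is nonempty. From then on it repeats the following: play $a(C)$, observe $z'$, and replace $C$ by a fixed member of $G_L$ that contains $\post(C,a(C),z')$. If $C^L(x,z)$ or one of these successor sets is empty, it moves to a sink node and plays a fixed action.

If $D_\tau>L$, then $X_\tau\in C^L(x,z)$. By induction, every later state lies in the current set $C$, and so is not bad.

For a general $\pi$, take for $G_0$ all nonempty sets of non-bad states with a common observation, and store the observations up to time $\tau$. This needs finitely many nodes because $\tau$ is bounded. Each $C^L(x,z)$ depends on finitely many values of $\pi$.

Now let $\pi$ be an FSC with $N$ nodes, and let $\tau=t$. The distance $d_\pi(x,s)$ depends on $x$ only through the node reached on $x$, and it is found by breadth-first search in the product graph. Take for $G_0$ just the nonempty sets $C^k(x,z)$. For a fixed node and a fixed $z$ they form a chain in $O^{-1}(z)$, so $|G_0|\le N|S|$ and $G_L$ is computable in polynomial time. Up to time $t$ it suffices to store the node of $\pi$ and the time. This gives at most $N(t+1)+N|S|+1$ nodes. \qed
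\end{proof}

\section{Missing Proofs from Section~\ref{sec:framework}}\label{app:framework}

\begin{proof}[of Lemma~\ref{lem:phase}]
Closing a table terminates, since finitely many columns allow only finitely many rows.

We recall the argument of~\cite{RS}, to show that it does not need regularity. A disagreement gives a sequence $z_1\cdots z_r$, with $r\le m$, on which the last output of $\hyp$ differs from the oracle's answer. Let $[x]$ be the representative that $\hyp$ reaches on $x$. For $0\le i<r$, let $g_i$ be the oracle's answer on $[z_1\cdots z_i]\,z_{i+1}\cdots z_r$. Then $g_0$ is its answer on $z_1\cdots z_r$, and $g_{r-1}$ is the output of $\hyp$. So $g_i\ne g_{i+1}$ for some $i\le r-2$.

The column that we add is $e=z_{i+2}\cdots z_r$. It separates $[z_1\cdots z_i]z_{i+1}$ from $[z_1\cdots z_{i+1}]$, whose rows were equal. Thus $e$ is a new column, and closing the table adds a representative. There are finitely many columns of length at most $m$, so the process terminates.

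At that point, every path under $\hyp$ that has length at most $m$ and ends at its first bad state is also a path under $\sigma$, with the same probability. Hence $\PP^\hyp(\theta\le m)\le\PP^\sigma(\theta\le m)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:poly}]
\emph{Estimates.} The number $u_h(s)$ is the expectation of $1-(1-\delta)^\theta$ along a run from $s$. Cutting the run after $\lceil\delta^{-1}\ln(2/\delta)\rceil$ steps changes this by at most $\delta/2$. By Hoeffding's inequality, $O(\delta^{-2}\log(2wmi/\beta))$ runs per coordinate give the accuracy required of the $i$-th estimate of phase $m$. Summing $\beta/(4mi^2)$ over $i\ge1$ and $m=1,2,4,\dots$ gives less than $\beta$. We assume from now on that all estimates are accurate.

\emph{Size and time.} Two representatives with the same last letter have estimates more than $3\delta$ apart, and so values more than $\delta$ apart. Hence $|R|\le M$. The phase makes at most $1+|Z|M$ estimates, on sequences of length at most $M+1$. By Theorem~\ref{thm:seal}, the sealings have the stated size and are computed in polynomial time. Model checking each of them amounts to solving a linear system. This proves the second item.

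\emph{Termination.} Let $h\in R$, and let $s$ be a state whose observation is the last letter of $h$. If $s\notin\bad$, then
\[
u_h(s)=\delta+(1-\delta)\sum_{s'}P(s,\sigma(h),s')\,u_{hO(s')}(s').
\]
We have $\|u_{hz}-u_{\rep(hz)}\|_\infty\le5\delta$ for all $z$, so
\[
u_h(s)\le6\delta+\sum_{s'}P(s,\sigma(h),s')\,u_{\rep(hO(s'))}(s').
\]
This also holds for $s\in\bad$, where $u_h(s)=0$. Let $h_t$ be the node of $\hyp$ after reading $O(X_t)$, and put $f_t=\EE^\hyp[u_{h_t}(X_t)]$. Then $f_t\le f_{t+1}+6\delta$. Also $f_0=V_{1-\delta}(\sigma)$ and $f_m\le\safe_m(\hyp)$. Since $6m\delta=\eps/2$, we get
\[
\safe_m(\hyp)\ge V_{1-\delta}(\sigma)-\eps/2 .
\]
Suppose the algorithm reaches the phase $m$ with $T(\eps)\le m<2\,T(\eps)$. There $1-\delta\le\lambda$, so $V_{1-\delta}(\sigma)\ge V_\lambda(\sigma)>\alpha+\eps$. By Theorem~\ref{thm:seal} and~\eqref{eq:constants}, some $\hyp[t]$ with $t\le m$ has $\safe(\hyp[t])>\alpha$, and the algorithm returns.

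For fixed $\pomdp$ we have $T(\eps)=O(\log(2/\eps))$, and $M\le|Z|\lceil24\,T(\eps)/\eps\rceil^w$ in every phase that is run. This gives the last statement. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:universal}]
A \emph{shape} is the graph of a POMDP over $Z$ and $A$ with states in $\{1,\dots,n\}$, together with a set of bad states. Let $g$ be the number of shapes. In this proof, $L$ is the constant associated with the disjoint union of all shapes, and distances refer to $\sigma$. Put $\ell_0=L$ and, for $0\le i\le n$,
\[
c_i=n(n+1)\,\ell_i\,n^{\ell_i},\qquad b_i=g(n+2)\,c_i,\qquad \ell_{i+1}=L+b_i .
\]
The sequence $(\ell_i)$ is increasing. Let $B=b_0b_1\cdots b_n$.

\emph{The stopping time.} Fix an observation sequence $z_0z_1\cdots$. The \emph{distance of $s$ at time $t$} is $d_\sigma(z_0\cdots z_{t-1},s)$. For $t\ge n$, a \emph{trace} of a shape is a sequence $s_n\cdots s_t$ of its non-bad states such that $O(s_r)=z_r$ for $n\le r\le t$, and $s_{r+1}$ is a successor of $s_r$ under $\sigma(z_0\cdots z_r)$ for $n\le r<t$. The trace is \emph{light} if, for each $i\le n$, there are at most $c_i$ times $r$ at which $s_r$ has distance at most $\ell_i$.

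A shape \emph{objects} at time $t$ if it has a light trace $s_n\cdots s_t$ in which $s_t$ has distance at most $L$ at time $t$. Let $\tau$ be the first time $t\ge n$ at which no shape objects. Whether a shape objects at time $t$ depends only on $z_0\cdots z_t$, and it can be decided with finitely many action queries.

\emph{Step 1: $\tau<n+B$.} Fix a shape and an index $i\le n$. Split the times in $[n,n+B)$ into $B/b_i$ intervals of length $b_i$. In an interval where the shape objects, let $t^*$ be the last time at which it does, and take a light trace witnessing this. At each time $t\le t^*$ of the interval, the state $s_t$ of the trace has distance at most $(t^*-t)+L\le\ell_{i+1}$, because one can follow the trace to $s_{t^*}$ and continue to $\bad$. Its distance exceeds $\ell_i$ at all but $c_i$ of these times.

Call an objection time in $[n,n+B)$ \emph{$i$-exceptional} if no state of the shape has its distance at that time in $(\ell_i,\ell_{i+1}]$. We have shown that at most $c_iB/b_i=B/(g(n+2))$ objection times are $i$-exceptional. The $n+1$ ranges $(\ell_i,\ell_{i+1}]$ are disjoint and the shape has at most $n$ states, so every objection time is $i$-exceptional for some $i$. The $g$ shapes together therefore object at no more than $(n+1)B/(n+2)<B$ of the times in $[n,n+B)$. This proves Step~1.

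Define $\uni_n=\sigma[\tau]$, by Lemma~\ref{lem:seal} applied to the disjoint union of all shapes. The numbers $g$ and $L$ are at most doubly exponential in a polynomial of $n+|A|+|Z|$, and each step from $\ell_i$ to $\ell_{i+1}$ adds a bounded number of exponentials. The controller stores a sequence of fewer than $n+B$ observations, or one of at most $L$ sets, or is in its sink. This gives the size bound.

Now fix a POMDP, a set $\bad$ and a perturbation $\nu$ as in the statement. Let $\theta'$ be the first time $t\ge n$ with $X_t\in\bad$.

\emph{Step 2: $\PP^\sigma_\nu(\theta'>\tau,\ D_\tau\le L)\le1/n$.} Let $t\ge n$ and $\ell\ge1$. After a path with $\theta'>t$ and $D_t=\ell$, the process follows a given shortest path to $\bad$ with probability at least $n^{-\ell}$, whatever $\nu$ is. Hence
\[
\PP^\sigma_\nu(\theta'>t,\ D_t=\ell)\le n^\ell\;\PP^\sigma_\nu(\theta'=t+\ell).
\]
Let $N_i$ be the number of times $t$ with $n\le t<\theta'$ and $D_t\le\ell_i$. At such times $D_t\ge1$. Summing over $t\ge n$ and $1\le\ell\le\ell_i$ gives $\EE^\sigma_\nu[N_i]\le\ell_in^{\ell_i}$. By Markov's inequality,
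\[
\PP^\sigma_\nu(N_i>c_i)\le\frac1{n(n+1)} .
\]
If $\theta'>\tau$ and $D_\tau\le L$, then $X_n\cdots X_\tau$ is a trace that ends at distance at most $L$. No shape objects at time $\tau$, so this trace is not light, and $N_i>c_i$ for some $i\le n$. A union bound proves Step~2.

\emph{Conclusion.} Let $j\le n$, and let $E$ be the event that $D_\tau>L$ and $X_t\notin\bad$ for $j\le t\le\tau$. By Step~2,
\[
\PP^\sigma_\nu(E)\ge\PP^\sigma_\nu(\forall t\ge j:X_t\notin\bad)-1/n .
\]
The event $E$ depends only on $X_0\cdots X_\tau$, which has the same law under $\sigma$ and under $\uni_n$. By Lemma~\ref{lem:seal}, a path of $\uni_n$ in $E$ meets no bad state from time $j$ on. \qed
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[of Proposition~\ref{prop:discount}]
There is a bad sink, and there are states $r_0,\dots,r_n$ with a common observation. The initial state is $r_0$ and the actions are $1,\dots,n$. In $r_i$, action $j$ leads to $r_j$ if $i<j$, and to $\bad$ if $i=j$. If $i>j$, it leads to $r_i$ or $r_j$ with probability $\frac12$ each. Until $\bad$ is reached, a policy plays a fixed word.

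Every word of length $2^n$ has a factor $j\,y\,j$ in which all letters of $y$ are smaller than $j$. Indeed, a word with no such factor contains its largest letter only once, so by induction its length is at most $2^n-1$. After the first $j$ of such a factor, the state is $r_j$ or bad with probability at least $\frac12$. From $r_j$, the process stays put during $y$ with probability $2^{-|y|}$, and then enters $\bad$. So any $2^n$ consecutive steps reach $\bad$ with probability at least $2^{-2^n}$, from any state. Every policy thus has safety probability $0$.

Let $y_1=1$ and $y_j=y_{j-1}\,j\,y_{j-1}$, and let $\sigma$ play $(n\,y_{n-1})^\omega$. To fail on action $j$, the process must have stayed in $r_j$ since the previous $j$. For $j<n$ this is impossible, since a larger letter lies between any two occurrences of $j$. For $j=n$ it has probability at most $q=2^{-|y_{n-1}|}=2^{1-2^{n-1}}$. Hence $\PP^\sigma(\theta=t)\le q$ for all $t$. If $1-\lambda\ge8q$, then $\EE^\sigma[\lambda^\theta]\le q/(1-\lambda)\le\frac18$. \qed
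\end{proof}

\begin{proof}[of Proposition~\ref{prop:tower}]
We let a perturbation steer the process to a test at any prescribed time. Its bias is amplified by AND--OR tests, as in the coin problem~\cite{BV}.

Let $m_1=8$, $m_{i+1}=2^{m_i/2}$ and $k_i=m_i2^{m_i}$. These are powers of two. Since $m_{i+2}\ge2^{m_i}$, the number $k_h$ is at least a tower of height $\Omega(h)$. Fix $h$, put $n=3h+2050$, and let $A=\{1,m_1,k_1,\dots,m_h,k_h\}$. At time $r$, the policy $\sigma$ plays the largest element of $A$ that divides $r+1$. For each $d\in A$, this action is at least $d$ exactly when $d$ divides $r+1$.

With one observation, an FSC with $N$ nodes plays within its first $N$ steps every action that it ever plays. The policy $\sigma$ first plays $k_h$ at time $k_h-1$. So it suffices to show that an FSC $\mathcal F$ with the required property agrees with $\sigma$ at all times $t<k_h$. Suppose that they first differ at such a time $t$. Put $t_i=k_i\lfloor t/k_i\rfloor$, so that $0=t_h\le\dots\le t_1\le t$.

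For each $i<h$ with $t_i>t_{i+1}$ we build a gadget that tosses a coin at each step. An action $\ge m_i$ ends a \emph{segment}, and an action $\ge k_i$ also ends a \emph{block}. The gadget is left at the end of a block if each segment of that block contained a head. Otherwise it restarts. Three states suffice: no head yet in this segment, a head in this segment, and block failed.

The POMDP runs these gadgets in decreasing order of $i$, then passes through a chain of $t-t_1<2048$ states, and then reaches a test state. The test state leads to a safe sink on the action that $\sigma$ plays at time $t$, and to a bad sink on any other action. There are at most $n$ states. In gadget $i$, let $\nu$ give heads probability $\frac34$ at the times in $[t_i-k_i,t_i)$, and probability $\frac14$ at other times.

Suppose that gadget $i$ is entered at time $t_{i+1}$ under $\sigma$. Each block then has $2^{m_i}$ segments of length $m_i$. The block that ends at time $t_i$ fails with probability at most $2^{m_i}4^{-m_i}=2^{-m_i}$. An earlier block succeeds with probability
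\[
\big(1-(3/4)^{m_i}\big)^{2^{m_i}}\le\exp\big(-(3/2)^{m_i}\big)\le4^{-m_{i+1}}\le1/k_{i+1},
\]
where we used $(3/2)^m\ge\frac32\,2^{m/2}$ for $m\ge8$. There are fewer than $k_{i+1}/k_i$ earlier blocks, so the gadget is left too early with probability at most $1/k_i\le2^{-m_i}$.

The test state is therefore occupied at time $t$ with probability at least $1-2\sum_i2^{-m_i}\ge\frac34$. The same holds under $\mathcal F$, which agrees with $\sigma$ before time $t$. Under $\nu$, the policy $\sigma$ is thus safe with probability at least $\frac34$, and $\mathcal F$ with probability at most $\frac14$. This contradicts the required property for $j=0$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:buchi}]
A \emph{loop} of an automaton is the set of states visited by a nonempty reachable closed walk. Landweber's theorem~\cite{Landweber} states that the language of a deterministic Muller automaton is recognized by a deterministic B\"uchi automaton if and only if every loop that contains an accepting loop is accepting. Apply it to the complement of $\Phi$. A deterministic Muller automaton for $\Phi$ then has a rejecting loop $F$ contained in an accepting loop $F'$.

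Take a state $q\in F$, a nonempty word $x$ that leads to $q$, and words $u,v$ that lead from $q$ to $q$ and visit exactly $F$ and $F'$, respectively. Replacing them by powers, assume $|u|=|v|$. A word in $x\{u,v\}^\omega$ lies in $\Phi$ exactly when it uses $v$ infinitely often.

The POMDP emits $x$ and then proceeds in rounds, each of which emits $u$ or $v$. It has actions $a$ and $b$, and only the action played just before a round matters. It keeps a hidden mode, which is \emph{waiting} (initially), \emph{ready} or \emph{lost}. Action $a$ emits $u$ and turns \emph{waiting} into \emph{ready} with probability $\frac12$, leaving the mode unchanged otherwise. In mode \emph{ready}, action $b$ emits $v$ and sets the mode to \emph{waiting}. In the other modes, it emits $u$ and sets the mode to \emph{lost}.

The policy that plays $a^3b\,a^4b\,a^5b\cdots$ in successive rounds becomes lost with probability at most $\sum_{m\ge3}2^{-m}=\frac14$. Otherwise it emits $v$ infinitely often.

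Now take an FSC. As long as the mode is not \emph{lost}, the actions determine the observations, so the actions that matter follow a fixed ultimately periodic word. If this word has finitely many $b$'s, then $v$ is emitted finitely often. Otherwise its blocks of $a$'s have length at most some $r$, and each $b$ leads to \emph{lost} with probability at least $2^{-r}$. Almost surely, $v$ is again emitted finitely often. \qed
\end{proof}

\end{document}
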